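# A Wilks phenomenon for shifts between two convex regression curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the likelihood ratio test for the hypothesis that two convex regression functions agree up to a horizontal and a vertical shift. The statistic compares convex least squares fits and contains no smoothing parameter. We consider two samples of size $n$ on an equidistant grid, and regression functions with positive, Lipschitz continuous second derivatives. For independent, identically distributed Gaussian errors we prove a Wilks phenomenon. Let $D_n$ be the number of knots of the two separate fits on the estimated overlap. After centring by $\frac54(1-2^{-4/5})D_n$ and scaling by $\sqrt{D_n}$, the statistic has a normal limit that does not depend on the curves, the shift or the error variance. The test detects fixed smooth directions at the rate $n^{-9/20}$. For dependent, non-stationary errors with moments of all orders and a Gaussian approximation, the statistic is still asymptotically normal, although the limit is no longer pivotal. The proofs rest on a global limit theory for the convex least squares estimator. In the Gaussian case this theory also gives central limit theorems for its squared error and its number of knots.

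## 1 Introduction

Regression curves that describe the same mechanism in two groups often differ only in the origin of their axes. To be specific, let
$$Y_{i,s}=m_s(i/n)+e_{i,s},\qquad i=1,\dots,n,\quad s=1,2,\tag{1.1}$$
where $m_1,m_2$ are convex. Given a bound $\bar c\in(0,1)$ on the horizontal shift, we wish to test
$$H_0:\ \text{for some } |c|\le\bar c,\ d\in\mathbb R,\quad m_1(t)=m_2(t+c)+d\ \text{ whenever } t,\,t+c\in[0,1].\tag{1.2}$$

Shift models have been studied extensively under smoothness assumptions [see Härdle and Marron (1990), Gamboa et al. (2007) and Vimond (2010), among others]. Collier and Dalalyan (2015) obtained a Wilks phenomenon, in the sense of Fan et al. (2001), for a penalized likelihood ratio test with periodic signals and user-chosen weights. The convex problem (1.2) was posed by Dette, Dhar and Wu (2019). They compared kernel estimates of $((m_s')^{-1})'$ and allowed locally stationary errors [see Dhar and Wu (2023) for quantile curves]. Their statistic needs two bandwidths per sample, and its asymptotic bias and variance involve $m_s''$.

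Convexity makes smoothing unnecessary, because least squares is well defined under both the hypothesis and the alternative. The natural test is therefore the likelihood ratio test. The obstacle is that its distribution depends on the behaviour of convex least squares fits over a whole interval.

For monotone functions such a global theory exists [see Groeneboom (1985, 2011) and Durot (2007), and Durot et al. (2013) for two-sample tests]. It relies on the switching relation, which has no convex counterpart. For convex functions the pointwise theory is known [see Mammen (1991) and Groeneboom et al. (2001)], and so is the order of the risk [see Guntuboyina and Sen (2015) and Bellec (2018)]. Han et al. (2022) gave a normal approximation for the likelihood ratio of a simple hypothesis against a convex constraint, standardized by its exact moments. To our knowledge, no limit distribution is available for the loss or the number of knots of the convex estimator at a strictly convex function, or for the two-sample likelihood ratio.

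The first contribution of this article is such a theory. For Gaussian errors, the squared error and the number of knots are jointly asymptotically normal, with explicit centring up to one absolute constant. In particular, the squared error is asymptotically $\frac34\sigma^2$ per knot.

The second contribution is a Wilks theorem for (1.2). With Gaussian errors, the number of knots acts as a random number of degrees of freedom and removes all nuisance parameters from the limit. The resulting test needs neither a bandwidth nor an estimate of a derivative. It has nontrivial power against fixed smooth perturbations of size $n^{-9/20}$. For comparison, the bandwidth conditions of Dette et al. (2019) restrict their local alternatives to sizes larger than $n^{-1/8}$. We also derive the limit distribution for dependent, non-stationary errors. There the critical value involves unknown functions, and we do not obtain a pivot.

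Section 2 defines the test, Section 3 states the asymptotic results, and Section 4 describes the implementation. The proofs are collected in Section 5.

## 2 Methodology

Write $\Delta f_i=f_{i+1}-2f_i+f_{i-1}$. A sequence $f$ is convex if $\Delta f\ge0$, and $i$ is a *knot* of $f$ if $\Delta f_i>0$.

### 2.1 The likelihood ratio statistic

Let $\hat m_s$ be the convex least squares fit to sample $s$, with residual sum of squares $\mathrm{RSS}_s$. For an integer lag $k$ and $d'\in\mathbb R$ put
$$\mathrm{RSS}(k,d')=\min_{f\text{ convex}}\sum_{i=1}^n\big\{(Y_{i,1}-f_{i+k}-d')^2+(Y_{i,2}-f_i)^2\big\}.$$
Let $(\hat k,\hat d)$ minimize this over $|k|\le\bar cn$ and $d'\in\mathbb R$, and define
$$\Lambda_n=\mathrm{RSS}(\hat k,\hat d)-\mathrm{RSS}_1-\mathrm{RSS}_2,\qquad \hat\sigma^2=\frac{\mathrm{RSS}_1+\mathrm{RSS}_2}{2n}.$$
With shifts searched on the design grid, the Gaussian likelihood ratio is a monotone function of $\Lambda_n/\hat\sigma^2$. The true shift need not lie on the grid.

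Let $O_k=\{i:1\le i\le n,\ 1\le i+k\le n\}$ be the overlap at lag $k$. We *merge* the samples by placing $Y_{i,2}$ at position $i$ and $Y_{i,1}-d'$ at position $i+k$. At each occupied position $j$, let $w_j\in\{1,2\}$ be the number of observations and $z_j$ their average.

**Lemma 2.1.** *We have*
$$\mathrm{RSS}(k,d')=\frac12\sum_{i\in O_k}(Y_{i,1}-Y_{i+k,2}-d')^2+\min_{f\text{ convex}}\sum_jw_j(z_j-f_j)^2 .$$

*Proof.* On the overlap use $(a-f)^2+(b-f)^2=\frac12(a-b)^2+2\{(a+b)/2-f\}^2$. $\square$

### 2.2 Counting degrees of freedom

Let $D_n$ be the number of knots of $\hat m_1$ in $O_{\hat k}$ plus the number of knots of $\hat m_2$ in $O_{\hat k}+\hat k$. We propose to reject (1.2) for large values of
$$T_n=\frac{\Lambda_n/\hat\sigma^2-\theta D_n}{\sqrt{D_n\vee1}},\qquad \theta=\frac54\big(1-2^{-4/5}\big)\approx0.532 .\tag{2.1}$$

The value of $\theta$ comes from a scaling argument, which Section 5.2 makes rigorous. At noise level $\sigma$, the amount $F$ by which a convex fit reduces the residual sum of squares below that of the true curve has mean proportional to $\sigma^{8/5}$. By Stein's identity, the derivative of this mean is $2\sigma$ times the expected number of knots. Hence $F$ is on average $\frac54\sigma^2$ per knot. Averaging the two samples halves the noise variance, which produces the factor $1-2^{-4/5}$.

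## 3 Asymptotic properties

### 3.1 Basic assumptions

Let $\mathcal C^{2,1}$ denote the functions on $[0,1]$ with a Lipschitz continuous second derivative.

**Assumption 3.1.** $m_1,m_2\in\mathcal C^{2,1}$, and $m_1'',m_2''>0$ on $[0,1]$.

**Assumption 3.2.** The errors $e_{i,s}$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

**Assumption 3.3.**

(a) For every $p\ge2$ there is a constant $C_p$ such that $\|\sum_{i\in J}e_{i,s}\|_{L^p}\le C_p|J|^{1/2}$ for all $n$, $s$ and integer intervals $J$.

(b) There are positive Lipschitz functions $\sigma_1,\sigma_2$ and a number $\nu<3/10$ such that, on a suitable probability space and with independent standard normal $Z_{i,s}$,
$$\max_{j\le n,\ s=1,2}\Big|\sum_{i\le j}\{e_{i,s}-\sigma_s(i/n)Z_{i,s}\}\Big|=O_P(n^\nu).$$

Part (b) is the type of approximation used by Dette et al. (2019) for locally stationary errors. They take it from Wu and Zhou (2011), with error $n^{1/4}\log^2n$. Part (a) holds for centred errors whose physical dependence measures are summable in every $L^p$ [see Wu (2005)]. This asks for more moments than Dette et al. (2019) require.

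### 3.2 Global behaviour of the convex least squares estimator

The first result concerns a single sample. Let $N_n$ be the number of knots of $\hat m_1$, and let $R_n=\sum_i\{\hat m_{1,i}-m_1(i/n)\}^2$.

**Theorem 3.1.** *There are an absolute constant $\kappa>0$ and an absolute covariance matrix $\Sigma$ with positive diagonal such that, under Assumptions 3.1 and 3.2,*
$$n^{-1/10}\Big(N_n-\tfrac45\kappa\,\mathcal In^{1/5},\ \ \sigma^{-2}R_n-\tfrac35\kappa\,\mathcal In^{1/5}\Big)\Rightarrow\mathcal N(0,\mathcal I\,\Sigma),\qquad \mathcal I=\int_0^1(m_1''/\sigma)^{2/5}.$$

### 3.3 Weak convergence of the test statistic

We treat the null hypothesis and local alternatives together. Suppose that $(m_1,m_2)$ satisfies (1.2) with $|c|<\bar c$, and that the data are generated by the pair
$$\big(m_1+n^{-9/20}g,\ m_2\big),\qquad g\in\mathcal C^{2,1}.\tag{3.1}$$
The null hypothesis corresponds to $g=0$. Put $\mathcal O=\{t\in[0,1]:t+c\in[0,1]\}$ and
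$$\Xi(g)=\min_{a,b\in\mathbb R}\int_{\mathcal O}(g-a-b\,m_1')^2 .$$
This is the squared size of the part of $g$ that a change of the two shifts cannot absorb.

**Theorem 3.2.** *There is an absolute constant $\tau\in(0,\infty)$ such that the following holds under Assumptions 3.1 and 3.2.*

*(a) Under (3.1),*
$$T_n\Rightarrow\mathcal N(\zeta,\tau^2),\qquad \zeta=\frac{\Xi(g)}{2\sigma^2}\Big\{\frac{8\kappa}5\int_{\mathcal O}(m_1''/\sigma)^{2/5}\Big\}^{-1/2}.$$
*In particular, $T_n\Rightarrow\mathcal N(0,\tau^2)$ under the null hypothesis with $|c|<\bar c$.*

*(b) If the data are generated by a fixed pair $(m_1,m_2)$ that violates (1.2), then $T_n\to\infty$ in probability.*

**Theorem 3.3.** *There is an absolute, continuous function $v:(0,\infty)^2\to(0,\infty)$ such that, under Assumptions 3.1 and 3.3 and under (3.1),*
$$n^{-1/10}\big(\Lambda_n-n^{1/5}B_\Lambda\big)\Rightarrow\mathcal N\big(\tfrac12\Xi(g),\,V_\Lambda\big).$$
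*Here, with $m_1''$ and $\sigma_1$ evaluated at $t$ and $\sigma_2$ at $t+c$,*
$$B_\Lambda=\kappa\int_{\mathcal O}(m_1'')^{2/5}\big\{\sigma_1^{8/5}+\sigma_2^{8/5}-2^{-3/5}(\sigma_1^2+\sigma_2^2)^{4/5}\big\}dt,\qquad V_\Lambda=\int_{\mathcal O}(m_1'')^{2/5}v(\sigma_1,\sigma_2)\,dt .$$

**Remark 3.1.** A test based on Theorem 3.3 needs estimates of $c$, $m_1''$ and $\sigma_s$ with uniform error $o_P(n^{-1/10})$. These enter only the critical value. Our analysis of the number of knots uses Gaussian integration by parts, and we do not claim Theorem 3.2 for other errors. All limits are for fixed regression functions and a fixed direction $g$. They are not minimax statements.

## 4 Implementation

We have no closed form for $\tau$, but none is needed. By Theorem 3.2, the critical value can be simulated from a single reference model.

**Algorithm 4.1.**

(a) Compute $\hat m_1$ and $\hat m_2$. For each $|k|\le\bar cn$, minimize $\mathrm{RSS}(k,d')$ over $d'$. Each of these problems is a convex quadratic program.

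(b) Compute $T_n$ from (2.1).

(c) Let $q_{n,\alpha}$ be the $(1-\alpha)$-quantile of $T_n$ in the model with $m_1(t)=m_2(t)=t^2$ and standard normal errors. Reject (1.2) if $T_n>q_{n,\alpha}$.

Theorem 3.2(a) gives $q_{n,\alpha}\to\tau z_{1-\alpha}$, where $z_{1-\alpha}$ is the standard normal quantile. This yields the following result.

**Corollary 4.1.** *Under Assumptions 3.1 and 3.2, the rejection probability of this test tends to $\alpha$ at every null pair with $|c|<\bar c$. It tends to $\Phi(\zeta/\tau-z_{1-\alpha})$ under (3.1), and to one under every fixed alternative.*

The number of degrees of freedom grows only like $n^{1/5}$, so the convergence may be slow. We have not examined the finite sample accuracy of the test.

## 5 Appendix: Proofs

### 5.1 Preliminaries

Put $\ell=\lfloor n^{4/5}\rfloor$. Intervals of indices are integer intervals, and $C$ denotes a constant that may change from line to line.

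An event has *overwhelming probability* if its complement has probability $O(n^{-p})$ for every $p$. We write $X\prec a_n$, or $X=O_\prec(a_n)$, if for every $\epsilon>0$ the bound $|X|\le n^\epsilon a_n$ holds with overwhelming probability. We call $X$ *negligible* if $X\prec n^{-p}$ for every $p$.

We fix a small $\iota>0$ and write $X=O_*(a_n)$ if $X\prec n^{C\iota}a_n$ for an absolute constant $C$. The number $\iota$ is chosen so that the finitely many exponents $C\iota$ below are smaller than $1/100$. Whenever we take expectations, the variables have $L^p$ norms polynomial in $n$. The bounds above then carry over to all moments.

Consider data $y=\mu+\xi$ on an interval $I$ with $|I|\le2n$, and weights $w_i\in\{1,2\}$. The weights equal one except in Lemma 5.1 and its application in Section 5.4. Put $\langle f,g\rangle_J=\sum_{i\in J}w_if_ig_i$, with norm $\|\cdot\|_J$. We call

- $\mu$ *regular* if $C^{-1}n^{-2}\le\Delta\mu\le Cn^{-2}$;
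- $\xi$ *tame* if $\max_J|J|^{-1/2}|\sum_{i\in J}w_i\xi_i|\prec1$.

Define
$$q_J(v)=2\langle\xi,v\rangle_J-\|v\|_J^2,\qquad F_J=\max\{q_J(v):\mu+v\text{ is convex on }J\}.$$
The residual sum of squares of the convex fit on $J$ is then $\|\xi\|_J^2-F_J$. The fit $f=\mu+u$ on $I$ satisfies the Kuhn–Tucker conditions
$$w(u-\xi)=\Delta r,\qquad r\ge0,\qquad \Delta f\ge0,\qquad r\,\Delta f=0,\tag{5.1}$$
where the multiplier $r$ vanishes at the endpoints of $I$ and outside $I$. A *node* is a knot or an endpoint of $I$. Thus $r=0$ at all nodes.

We also use *periodic fits*. Here $\xi$ has period $M$, with $\ell\le M\le n$, and $\mu_i=\lambda i^2/2$. The sequence $u$ maximizes $q$ over one period among $M$-periodic sequences with $\Delta u\ge-\lambda$. Then (5.1) holds on $\mathbb Z$ with a periodic $r$. Every period contains a knot, because $\Delta f$ sums to $M\lambda$ over a period. Tameness now refers to intervals of length at most $2M$.

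**Lemma 5.1.** *Let $\mu$ be regular and $\xi$ tame. Parts (a) and (b) hold for both kinds of fit, and parts (c) and (d) for fits on an interval. All bounds are uniform in $J$.*

*(a) The distance between consecutive nodes is $\prec\ell$.*

*(b) If $|J|\le\ell$, then $\|u\|_J$, $\langle\xi,u\rangle_J$ and $F_J$ are $\prec1$. If, moreover, $J$ has distance at least $\ell$ from the endpoints of $I$, then the maximum of $|u|$ and the total variation of $u$ on $J$ are $\prec\ell^{-1/2}$.*

*(c) For every $J\subset I$ we have $0\le F_J-q_J(u)\prec1$. Hence fitting separately on a bounded number of pieces of $I$ changes the residual sum of squares by $O_\prec(1)$.*

*(d) Let $\mu'$ be regular and $\xi'$ tame on $I$, and let $w\equiv1$. Suppose that $1-\varepsilon\le\Delta\mu'/\Delta\mu\le(1-\varepsilon)^{-1}$ for some $\varepsilon\in[0,1)$, and that all interval sums of $\xi-\xi'$ are bounded by $S$. Then*
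$$F_I-F_I'\prec1+\varepsilon n^{1/5}+Sn^{-1/5}.$$

*Proof.* The argument is deterministic once the bound in the definition of tameness is given.

A convex, concave or monotone sequence $v$ splits into at most four pieces on which it has constant sign and $|v|$ is monotone. On such a piece, order the entries so that $|v_j|$ decreases. Summation by parts bounds $|\langle\xi,v\rangle|$ by $O_\prec(1)\sum_j|v_j|j^{-1/2}$. By the Cauchy–Schwarz inequality there is therefore a $\beta\prec1$ such that
$$|\langle\xi,v\rangle_J|\le\beta\|v\|_J\quad\text{for all $J$ and all convex, concave or monotone $v$.}\tag{5.2}$$
In particular $|\xi_i|\le\beta$.

Let $\omega_J$ be the distance of $\mu$ from the affine sequences on $J$. Regularity gives $\omega_J^2\asymp(|J|/\ell)^5$ for $|J|\ge3$. For the lower bound, consider second differences at lag $\lfloor|J|/3\rfloor$. If $\mu+v$ is convex on $J$, write $v$ as the difference of $\mu+v$ and $\mu$, subtract the best affine approximation of $\mu$ from both, and apply (5.2). This gives
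$$|\langle\xi,v\rangle_J|\le\beta(\|v\|_J+2\omega_J),\qquad F_J\le\beta^2+4\beta\omega_J.\tag{5.3}$$

Now let $a<b$ be nodes and $J=[a,b]$. Inside $J$ we have $\Delta(r1_J)=\Delta r$. At $a$ we have $\Delta(r1_J)_a=r_{a+1}$ and $\Delta r_a=r_{a+1}+r_{a-1}$, and similarly at $b$. If $\mu+v$ is convex on $J$, then
$$\sum(v-u)\,\Delta(r1_J)=\sum_Jr\,\Delta(\mu+v)\ge0 .$$
Consequently
$$\sum_{i\in J}t_iw_i(\xi_i-u_i)(v_i-u_i)\le0,\tag{5.4}$$
where $t_a,t_b\in[0,1]$ and all other $t_i$ equal one. At an endpoint of $I$ we also have $t_i=1$.

Take $v=0$ in (5.4) and use $\xi_iu_i-u_i^2\le\xi_i^2/4$ at $a$ and $b$. We obtain
$$\|u\|_{J^\circ}^2\le\langle\xi,u\rangle_{J^\circ}+\beta^2,\tag{5.5}$$
where $J^\circ$ is $J$ without those of its endpoints that are knots.

(a) Between consecutive nodes, $u$ is an affine sequence minus $\mu$, and so it is concave. Then (5.2) and (5.5) give $\omega_{J^\circ}\le\|u\|_{J^\circ}\le2\beta$.

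(b) By (a), the given interval lies in some $J^\circ$ of length $\prec\ell$. The first three bounds follow from (5.3) and (5.5). For the remaining ones, let $\phi$ be convex on the $\ell$-neighbourhood of $J$. Then
$$2\phi_{i+j}-\phi_{i+2j}\le\phi_i\le(\phi_{i-j}+\phi_{i+j})/2 .$$
Averaging over $j\le\ell/2$ gives $\max_J|\phi|\le C\ell^{-1/2}\|\phi\|$, with the norm taken on that neighbourhood. The total variation of $\phi$ on $J$ is at most $4\max_J|\phi|$. Apply this to $f$ and to $\mu$, after subtracting the best affine approximation of $\mu$ from both.

(c) The lower bound is clear. If $J=[a,b]$ runs between nodes, then (5.4) gives
$$q_J(v)-q_J(u)=2\langle\xi-u,v-u\rangle_J-\|v-u\|_J^2\le\sum_{i\in\{a,b\}}w_i(\xi_i-u_i)^2\prec1 .$$
A general $J$ consists of at most one such interval and two intervals of length $\prec\ell$. Now use (b) and the subadditivity of $J\mapsto F_J$.

(d) Remove $\ell$ points at each end of $I$ to obtain $J$. The sequence $\mu'+(1-\varepsilon)u$ is convex, so concavity of $q'_J$ gives
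$$F_J'\ge(1-\varepsilon)q_J'(u)=(1-\varepsilon)\{q_J(u)+2\langle\xi'-\xi,u\rangle_J\}.$$
By (b) and summation by parts, $\langle\xi'-\xi,u\rangle_J\prec Sn^{1/5}\ell^{-1/2}\asymp Sn^{-1/5}$. By (b) and (c), $q_J(u)=F_I+O_\prec(1)$, $F_I\prec n^{1/5}$ and $F'_J=F'_I+O_\prec(1)$. Exchanging the two models completes the proof. $\square$

The next lemma shows that the influence of distant observations decays exponentially. Its proof adapts the hole-filling argument of Widman (1971) from elliptic regularity theory. Let $J^+$ denote $J$ enlarged by $\lfloor\ell n^\iota\rfloor$ points on each side.

**Lemma 5.2.** *Let $f$ be a fit of either kind, with regular mean and tame noise, whose domain contains $J^+$. In the periodic case assume $|J^+|\le M$. Let $f'$ be the convex fit to the same data on $J^+$ alone.*

*(a) $\max_J|f-f'|$ is negligible.*

*(b) Suppose that the $\xi_i$, $i\in J^+$, are independent centred Gaussian variables with variances $\asymp1$. Then $f$ and $f'$ have the same knots in $J$ with overwhelming probability.*

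*Proof.* (a) Put $z=f-f'$ and $x=r-r'$. In the interior of $J^+$, (5.1) gives
$$\Delta x=z,\qquad x\,\Delta z=-r\,\Delta f'-r'\Delta f\le0 .$$
By Lemma 5.1(a) there is an integer $\bar\ell$ with $\ell\le\bar\ell\prec\ell$ such that any $\bar\ell$ consecutive points contain a node of each fit. They thus contain a point with $x\le0$ and a point with $x\ge0$.

Let $H$ be an interval of length $3\bar\ell$, and put $S_H=\sum_H|z|$. Comparing the first and last thirds of $H$ shows that $x$ has both a nonpositive and a nonnegative increment on $H$. Its increments vary by at most $S_H$. Hence, on $H$,
$$|x_{i+1}-x_i|\le S_H,\qquad |x_i|\le3\bar\ell S_H.\tag{5.6}$$

Let $J_j$ be $J$ enlarged by $3j\bar\ell$ points on each side, and put $E_j=\sum_{J_j}z^2$. Choose a cutoff $\phi\ge0$ that equals one on $J_j$, vanishes outside $J_{j+1}$, and varies only in the middle thirds of the two components of $J_{j+1}\setminus J_j$. We can arrange that its first and second differences are bounded by $C/\bar\ell$ and $C/\bar\ell^2$. Then
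$$0\ge\sum\phi\,x\,\Delta z=\sum z\,\Delta(\phi x)=\sum\phi z^2+\sum_iz_i\big\{(\phi_{i+1}-\phi_i)(x_{i+1}-x_{i-1})+x_{i-1}\Delta\phi_i\big\}.$$
By (5.6), each of the two components $H$ contributes at most $CS_H^2/\bar\ell\le C\sum_Hz^2$ in absolute value to the last sum. Therefore $E_j\le C(E_{j+1}-E_j)$, that is,
$$E_j\le\frac C{C+1}E_{j+1}.$$
With overwhelming probability this can be iterated $n^{\iota/2}$ times inside $J^+$, and $\sum_{J^+}z^2\prec n$. So $E_2$ is negligible. By (5.6), $x$ is then negligible on $J$ as well.

(b) For $i\in J$ put $s_i=\Delta f_i-r_i$ and $s_i'=\Delta f_i'-r_i'$. The point $i$ is a knot of $f$ exactly when $s_i>0$, and likewise for $f'$. We have just seen that $s_i-s_i'$ is negligible. It remains to show that $s_i'$ is rarely close to zero.

Let $\psi_j=(j-i)_+$, and replace $y$ by $y+t\psi$ on $J^+$. Then $s_i'$ is a continuous, piecewise affine function of $t$. On each piece the fit is the orthogonal projection $P$ of the data onto the linear splines with a fixed knot set.

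- If $i$ belongs to this set, then $P\psi=\psi$ and the slope is one.
- Otherwise $s_i'=-r_i'=-\langle f'-y-t\psi,\psi\rangle$ has slope $\|\psi-P\psi\|^2$. This is at least $1/6$, because $\Delta(\psi-P\psi)_i=1$.

Given the remaining coordinates, the Gaussian coordinate in direction $\psi$ has a density bounded by $C\|\psi\|\le Cn^{3/2}$. Hence $\mathbb P(|s_i'|\le\eta)\le Cn^{3/2}\eta$ for all $\eta>0$. A union bound over $i$ completes the proof. $\square$

We shall use the following known facts. For almost every $\xi$, the Jacobian of $\xi\mapsto u$ is the orthogonal projection $P$ onto the linear splines with the knots of $f$ [see Meyer and Woodroofe (2000)]. Also $P(\xi-u)=0$.

For a standard normal vector $Z$ and a Lipschitz field $V$, put $\delta(V)=\langle Z,V\rangle-\operatorname{tr}\nabla V$. Let $G$ be locally Lipschitz with a gradient of polynomial growth. Then
$$\mathbb E[G\,\delta(V)]=\mathbb E\langle\nabla G,V\rangle,\qquad \mathbb E\,\delta(V)^2=\mathbb E\|V\|^2+\mathbb E\operatorname{tr}\{(\nabla V)^2\}\tag{5.7}$$
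[see Stein (1981) and Bellec and Zhang (2021)]. Moreover, for $p>1$ and with $C_p$ independent of the dimension,
$$\|\delta(V)\|_{L^p}\le C_p\big(\|\mathbb EV\|+\big\|\,\|\nabla V\|_{\rm HS}\big\|_{L^p}\big)\tag{5.8}$$
[see Nualart (2006), Proposition 1.5.8].

**Lemma 5.3.** *Let $\mu$ be regular, and let the $\xi_i$ be independent $\mathcal N(0,\varsigma_i^2)$ variables with $\varsigma_i\asymp1$ (over one period in the periodic case). If $|J|\le\ell$, then the number of knots in $J$ is $\prec1$.*

*Proof.* Put $X=\sum_{i\in J}P_{ii}$. If $J$ contains $N$ knots, then the range of $P$ contains at least $N-2$ linearly independent hat functions supported in $J$. Hence $N\le X+2$.

Regard $V_i=1_J(i)\varsigma_iu_i$ as a function of $Z=(\xi_i/\varsigma_i)$. Then
$$\delta(V)=\langle\xi,u\rangle_J-\sum_{i\in J}\varsigma_i^2P_{ii},\qquad\|\nabla V\|_{\rm HS}^2\le CX .$$
By (5.8) and Lemma 5.1(b), $\|X\|_{L^p}\le C_p(n^\epsilon+\|X\|_{L^p}^{1/2})$ for all $p$ and $\epsilon$. This proves $X\prec1$. $\square$

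### 5.2 A periodic reference model

Given two data sequences $y_s=\mu_s+\xi_s$, $s=1,2$, we use the index $0$ for their average. Let $u_0,u_1,u_2$ be the errors of the three fits. For an interval $J$ define
$$\mathbf X(J)=\big(q_J(u_0),\ q_J(u_1),\ q_J(u_2),\ \|u_1\|_J^2,\ \|u_2\|_J^2,\ N_1(J),\ N_2(J)\big).$$
Here each $q_J$ is formed with the corresponding noise, and $N_s(J)$ counts the knots of fit $s$ in $J$. The vector $\mathbf X(J)$ is additive in $J$.

In this section the fits are periodic, with
$$\lambda\asymp n^{-2},\qquad L:=M\lambda^{2/5}\asymp n^{2\iota}.$$
Over one period, $\xi_1$ and $\xi_2$ are independent Gaussian white noises with standard deviations $\sigma_1$ and $\sigma_2$. Put $\sigma_0^2=(\sigma_1^2+\sigma_2^2)/4$. We write $\mathbf X=(F_0,F_1,F_2,R_1,R_2,N_1,N_2)$ for the value on one period, and $R_0=\|u_0\|^2$.

**Proposition 5.1.** *There are $\kappa>0$ and a continuous matrix function $\Gamma$ such that, locally uniformly in $(\sigma_1,\sigma_2)\in(0,\infty)^2$,*
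$$\mathbb E\mathbf X=L\{\mathbf b(\sigma_1,\sigma_2)+O_*(n^{-1/5})\},\qquad\operatorname{Cov}\mathbf X=L\{\Gamma(\sigma_1,\sigma_2)+o(1)\}.$$
*The entries of $\mathbf b$ for $F_s$, $R_s$ and $N_s$ are $\kappa\sigma_s^{8/5}$, $\frac35\kappa\sigma_s^{8/5}$ and $\frac45\kappa\sigma_s^{-2/5}$. The limiting variances of $R_1$, of $N_1$, and of $F_1+F_2-2F_0-\theta'(N_1+N_2)$ for any $\theta'\ge0$, are positive.*

*Proof.* **Step 1: changing the period.** By stationarity,
$$\frac{\mathbb E\mathbf X}M=\mathbb E\mathbf X(\{0\}),\qquad\frac{\operatorname{Cov}\mathbf X}M=\sum_{j\bmod M}\operatorname{Cov}\big(\mathbf X(\{0\}),\mathbf X(\{j\})\big).$$
By Lemma 5.2 we may compute $\mathbf X(\{j\})$ from the fits on $\{j\}^+$, with negligible error. The resulting variables are independent at cyclic distance larger than $2\ell n^\iota=o(M)$. At smaller distances their joint law does not depend on $M$. So for fixed $\lambda$, the quantities $\mathbb E\mathbf X/L$ and $\operatorname{Cov}\mathbf X/L$ do not depend on $L$, up to negligible terms.

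**Step 2: changing the grid.** Let $\lambda/4\le\lambda'\le\lambda$, and choose $M'$ so that $|L'-L|\le C/\ell$. We generate both models from the same independent Brownian motions on $[0,1]$ by
$$\xi_{s,i}=\sigma_s\sqrt M\,\{\mathbb B_s(i/M)-\mathbb B_s((i-1)/M)\},$$
and likewise for $M'$. Identify $u$ with the step function $U(x)=\sqrt M\,u_{\lceil Mx\rceil}$. The criterion then reads $2\sigma\int U\,d\mathbb B-\int U^2$.

Put $a=L^{5/2}$ and $a'=L'^{5/2}$. The feasible $U$ are exactly the samples on the grid of those $1$-periodic functions $V$ for which $V(x)+ax^2/2$ is convex. Such a $V$ is $a$-Lipschitz. The maximizer has $\int U=\sigma\mathbb B(1)$, so we may restrict attention to $\sup|V|\prec a$.

Integrating by parts on each cell and using the modulus of continuity of $\mathbb B$, we find that the criteria of $V$ and of its sample differ by $O_\prec(a^2M^{-1/2})=O_*(n^{-2/5})$, uniformly in $V$. Multiplication by $a'/a=1+O(1/\ell)$ carries one class of functions $V$ to the other, with a smaller error. Finally, $q(u)-q(v)\ge\|u-v\|^2$ for every feasible $v$. It follows that, for $s=0,1,2$,
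$$F_s-F_s'=O_*(n^{-2/5}),\qquad \|U_s-U_s'\|_{L^2[0,1]}=O_*(n^{-1/5}),\qquad R_s-R_s'=O_*(n^{-1/5}).\tag{5.9}$$

The knot counts cannot be compared in this pathwise manner, so we use (5.7). A periodic linear spline with $N_s$ knots has $N_s$ parameters. For $s=1,2$ put
$$A_s=\langle\xi_s,u_s\rangle=(F_s+R_s)/2,\qquad\delta_s=A_s-\sigma_s^2N_s .$$
Since $P_s^2=P_s$, (5.7) gives
$$\mathbb E\delta_s=0,\qquad\mathbb E\delta_s^2=\sigma_s^2\,\mathbb E(R_s+A_s),\qquad\mathbb E[G\delta_s]=\sigma_s^2\,\mathbb E\langle\nabla_{\xi_s}G,u_s\rangle .\tag{5.10}$$
Also $\mathbb E\delta_1\delta_2=0$, by independence.

Let $G$ be one of the variables $F_t$ or $R_t$. With respect to $\xi_t$, their gradients are $2u_t$ and $2P_tu_t$. These have norm $O_*(1)$ by Lemma 5.1(b). Integration by parts on the common refinement of the two grids gives
$$\mathbb E[G\delta_s]-\mathbb E[G'\delta_s']=\mathbb E[(G-G')\delta_s]+\sigma_s^2\,\mathbb E\langle\nabla_{\xi'_s}G',U_s-U_s'\rangle=O_*(n^{-1/5}),$$
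where the gradient is also identified with a step function. Each $N_s$ is a linear combination of $F_s$, $R_s$ and $\delta_s$. Together with (5.9) and (5.10), this proves $\operatorname{Cov}\mathbf X-\operatorname{Cov}\mathbf X'=O_*(n^{-1/5})$.

**Step 3: the limits.** Apply Steps 1 and 2 along the sequence $\lambda,\lambda/4,\lambda/16,\dots$ and sum the errors. This shows that $\operatorname{Cov}\mathbf X/L$ converges locally uniformly, so its limit $\Gamma$ is continuous. It also shows that $\mathbb EF_s/L$ converges, with error $O_*(n^{-2/5})$.

Consider one fit with noise $\sigma Z$. Dividing the noise and $\lambda$ by $\sigma$ divides $F$ and $R$ by $\sigma^2$, leaves $N$ unchanged, and multiplies $L$ by $\sigma^{-2/5}$. Therefore, for some constant $\kappa$,
$$\mathbb EF/L=\kappa\sigma^{8/5}+O_*(n^{-2/5}).$$

To see that $\kappa>0$, take $L/C$ well separated smooth bumps $\psi_j$ with $|\Delta\psi_j|\le\lambda$ and $\|\psi_j\|\asymp1$. Every combination $\sum t_j\psi_j$ with $|t_j|\le1$ is feasible. Optimizing each $t_j$ separately gives $\mathbb EF\ge L/C$.

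The function $\sigma\mapsto\mathbb EF$ is convex, with derivative $2\mathbb E\langle Z,u\rangle=2\sigma\,\mathbb EN$. Bounding this derivative by difference quotients with step $n^{-1/5}$ gives
$$\mathbb EN/L=\tfrac45\kappa\sigma^{-2/5}+O_*(n^{-1/5}).$$
The formula for $R$ follows from $\mathbb ER=2\sigma^2\mathbb EN-\mathbb EF$.

**Step 4: positivity.** By (5.10) and $Pu=P\xi$,
$$\operatorname{Cov}(R,\delta)=2\sigma^2\,\mathbb E\|P\xi\|^2 .$$
By Step 3 and scaling, $\mathbb E\|P\xi\|^2/L$ therefore converges locally uniformly to $\kappa'\sigma^{8/5}$ for some $\kappa'$. On the other hand,
$$\frac{d}{d\sigma}(\sigma\,\mathbb EN)=\frac d{d\sigma}\mathbb E\langle Z,u\rangle=\sigma^{-2}\,\mathbb E\|P\xi\|^2 .$$
Integrating over $\sigma\in[1,2]$ and passing to the limit gives $\kappa'=\frac{12}{25}\kappa$. For $\sigma=1$, (5.10) now yields
$$\frac{\operatorname{Var}\delta}L\to\frac75\kappa,\qquad\frac{\operatorname{Cov}(R,\delta)}L\to\frac{24}{25}\kappa,\qquad\frac{\operatorname{Cov}(N,\delta)}L=\frac{\mathbb E\|P\xi\|^2-\mathbb EN}L\to-\frac8{25}\kappa .$$
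By the Cauchy–Schwarz inequality, $R$ and $N$ have positive limiting variances.

For the last variable in the proposition, symmetry and scaling allow us to assume $1=\sigma_1\ge\sigma_2$. Its covariance with $\delta_1$ is
$$2\,\mathbb E\langle u_1-u_0,u_1\rangle-\theta'\operatorname{Cov}(N_1,\delta_1).$$
Since $\sigma_0^2\le1/2$, we have $\mathbb ER_0\le(2^{-4/5}+o(1))\,\mathbb ER_1$. The first term is therefore at least $L/C$, and the second is eventually nonnegative. The Cauchy–Schwarz inequality applies again. $\square$

### 5.3 Proof of Theorem 3.1

We prove a more general statement. Let $\mathcal O$ be a compact interval of positive length, and let $O$ be an integer interval whose endpoints are within a bounded distance of those of $n\mathcal O$. For $s=1,2$, let $y_s=\mu_s+\xi_s$ be given on an interval containing $O$, with $\mu_s$ regular. Let all $\xi_{s,i}$ be independent centred Gaussian variables with variances $\asymp1$. The average $y_0$ is fitted on $O$. Suppose that, on $O$,
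$$n^2\Delta\mu_{s,i}=\varphi(i/n)+O(n^{-1/5}),\qquad(\operatorname{Var}\xi_{s,i})^{1/2}=\sigma_s(i/n)+O(1/n),$$
where $\varphi,\sigma_1,\sigma_2$ are positive Lipschitz functions.

**Proposition 5.2.** *If each $\xi_s$ has constant variance, then*
$$n^{-1/10}\Big\{\mathbf X(O)-n^{1/5}\int_{\mathcal O}\varphi^{2/5}\,\mathbf b(\sigma_1,\sigma_2)\Big\}\Rightarrow\mathcal N\Big(0,\int_{\mathcal O}\varphi^{2/5}\,\Gamma(\sigma_1,\sigma_2)\Big).$$
*In general, this convergence holds for the first three coordinates.*

*Proof.* Cut $O$ into blocks $J_j$ of length $\ell$ and a shorter remainder. By Lemmas 5.1(b) and 5.3, each of them contributes $O_\prec(1)$. We may therefore discard the remainder and $Cn^\iota$ blocks at each end. By Lemma 5.2 we may replace each remaining $\mathbf X(J_j)$ by its version $\mathbf X_j$ computed from the fits on $J_j^+$. The vectors $\mathbf X_j$ are $\prec1$ and $3n^\iota$-dependent.

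Fix $j$ and a point $t_j\in J_j/n$. Let $H$ be the union of the windows $J_k^+$ with $|k-j|\le3n^\iota$. In the *frozen model* on $H$, both means are the parabola with second difference $\lambda=\varphi(t_j)/n^2$, and the standard deviations are $\sigma_s(t_j)$. We claim that freezing changes $\mathbb E\mathbf X_j$ and each $\operatorname{Cov}(\mathbf X_j,\mathbf X_k)$ by $O_*(n^{-1/5})$.

*Freezing the variances.* This step is needed only for the first three coordinates. Interpolate linearly between the given and the frozen standard deviations, keeping the standardized noise fixed. The derivative $\dot\xi$ along this path has independent Gaussian entries with standard deviation $O_*(n^{-1/5})$. For each of the three fits on a window $J_k^+$, and with $J=J_k$,
$$\frac{d}{dt}q_J(u)=2\langle\dot\xi,u\rangle_J+2\langle\xi-u,P\dot\xi\rangle_J .$$
The first term is $O_*(n^{-1/5})$, by (5.3) applied to $\dot\xi$.

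By Lemma 5.3, at each fixed point of the path $P\dot\xi$ has $O_*(1)$ affine pieces. Applying (5.2) to $\dot\xi$ on each piece gives
$$\|P\dot\xi\|^2=\langle\dot\xi,P\dot\xi\rangle=O_*(n^{-1/5})\|P\dot\xi\| .$$
Applying (5.2) to $\xi$ in the same way, and using Lemma 5.1(b), shows that the second term is also $O_*(n^{-1/5})$. These bounds hold in every $L^p$, and we integrate them along the path.

*Freezing the means.* On $H$, the mean $\mu_s$ is the sum of the parabola, an affine sequence and a remainder $\eta_s$ with
$$\|\eta_s\|_H=O_*\big(n^{-2}\,n^{-1/5}\,\ell^{5/2}\big)=O_*(n^{-1/5}).$$
Affine sequences do not affect $\mathbf X_k$. Now regard $\eta_s$ as part of the noise. This leaves the knots unchanged. It changes $q_J(u)$ by $\|\xi+\eta\|_J^2-\|\xi\|_J^2$ and $\|u\|_J^2$ by $\|u+\eta\|_J^2-\|u\|_J^2$, and both changes are $O_*(n^{-1/5})$.

The likelihood ratio of $(\xi_s+\eta_s)_{s=1,2}$ with respect to $(\xi_s)_{s=1,2}$ differs from one by $O_*(n^{-1/5})$ in $L^2$. The claim now follows from the Cauchy–Schwarz inequality.

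*Conclusion.* By Lemma 5.2, the frozen vectors agree, up to negligible terms, with block sums in a periodic model whose period is a multiple of $\ell$. Since $\ell\lambda^{2/5}=\varphi(t_j)^{2/5}+O(1/\ell)$, Proposition 5.1 gives
$$\mathbb E\mathbf X_j=(\varphi^{2/5}\mathbf b)(t_j)+O_*(n^{-1/5}),\qquad\sum_k\operatorname{Cov}(\mathbf X_j,\mathbf X_k)=(\varphi^{2/5}\Gamma)(t_j)+o(1),$$
uniformly in $j$. For the $O(n^\iota)$ outermost blocks the covariance sum is incomplete, and we only use that it is $O_*(1)$. Summing over $j$ gives the stated mean with error $O_*(1)$, and the stated covariance with error $o(n^{1/5})$.

For $p\ge3$, a joint cumulant of $p$ block variables vanishes unless their indices form a connected set in the dependency graph [compare Janson (1988)]. The $p$-th cumulant of any linear combination of the coordinates of $\sum_j\mathbf X_j$ is thus $O(n^{1/5+p\iota})=o(n^{p/10})$. The method of moments completes the proof. $\square$

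Theorem 3.1 follows by dividing the data by $\sigma$ and taking $\mathcal O=[0,1]$, with an independent copy of the first sample in the role of $y_2$. The diagonal of $\Sigma$ is positive by Proposition 5.1. $\square$

### 5.4 Proofs of Theorems 3.2 and 3.3

Under Assumption 3.2 or 3.3(a), both error sequences are tame, by Markov's inequality and a union bound. For a lag $k$, let $y_1=(Y_{i,1})$ and $y_2=(Y_{i+k,2})$, $i\in O_k$, with means $\mu_s$ and noises $\xi_s$. Let $F_0,F_1,F_2$ be the values of $F_{O_k}$ for $y_0,y_1,y_2$, and put
$$\Lambda^\circ(k)=F_1+F_2-2F_0 .$$
Lemma 5.1 applies simultaneously to all $k$. Let $k_0=\lfloor nc\rfloor$ and $\rho_n=n^{-9/20}$.

**Proposition 5.3.** *Under (3.1) and Assumptions 3.1 and 3.3(a),*
$$\Lambda_n=\Lambda^\circ(k_0)+\tfrac12n^{1/10}\,\Xi(g)+o_P(n^{1/10}),\qquad \hat k-k_0=O_P(n\rho_n).$$

*Proof.* Put $\Lambda(k,d')=\mathrm{RSS}(k,d')-\mathrm{RSS}_1-\mathrm{RSS}_2$ and $h=k/n-c$. On $O_k$ put $\gamma=\mu_1-\mu_2-d'$.

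**Step 1: reduction to the overlap.** In Lemma 2.1, fit the merged sequence separately on the overlap and on the two remaining parts. This can only decrease its residual sum of squares. Cut the two separate fits at the same places, using Lemma 5.1(c). The parts outside the overlap cancel. Since $2\|\xi_0\|^2-\|\xi_1\|^2-\|\xi_2\|^2=-\frac12\|\xi_1-\xi_2\|^2$, we obtain
$$\Lambda(k,d')\ge\Lambda^\circ(k)+\tfrac12\|\gamma\|^2+\langle\gamma,\xi_1-\xi_2\rangle-O_\prec(1),\tag{5.11}$$
uniformly in $(k,d')$.

If $|h|+|d'-d|=O(\rho_n)$, then (5.11) is an equality up to $O_\prec(1)$. To see this, replace the mean of the merged sequence on the overlap by $(1-\chi)\mu_2+\chi(\mu_1-d')$. Here $\chi=1/2$, except within distance $\ell$ of each end of the overlap. There it passes smoothly to the value $0$ or $1$ that matches the sample continuing beyond that end.

In this range $\gamma=O(\rho_n)$, and its increments are $O(\rho_n/n)$. The new mean is therefore regular, because $\rho_n\ell^{-2}=o(n^{-2})$. It differs from the old one by $O(\ell^{1/2}\rho_n)=o(1)$ in norm, so the corresponding noise is tame. Lemma 5.1(c), with weights, now shows that cutting the merged fit costs only $O_\prec(1)$.

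**Step 2: the terms containing $\gamma$.** Let $m$ equal $m_2$ on $[0,1]$ and $m_1(\cdot-c)-d$ on $[c,1+c]$. By (1.2) it is well defined, and $m''\asymp1$. With $t=i/n$,
$$\gamma_i=\{m(t+c)-m(t+c+h)+d-d'\}+\rho_ng(t).$$
The term in braces is monotone in $t$, with slope at least $|h|/C$ in absolute value. It lies within $C|h|$ of $d-d'$.

Put $x=\|\gamma\|+n^{1/20}$. Apply (5.2) to the term in braces, and summation by parts to $g$. Since $|O_k|\ge(1-\bar c)n$, we get
$$\sqrt n\,(|h|+|d'-d|)\le Cx,\qquad\langle\gamma,\xi_1-\xi_2\rangle\prec x .\tag{5.12}$$

The choice $(k_0,d)$ gives $\|\gamma\|^2=O(n^{1/10})$. Hence $\|\gamma\|$ is minimized at a point with $|h|+|d'-d|=O(\rho_n)$. In that range,
$$\gamma_i=\rho_ng(t)-h\,m_1'(t)+d-d'+O(\rho_n^2).$$
The admissible values of $h$ have spacing $1/n$, and $|c|<\bar c$. Therefore
$$\min_{k,d'}\|\gamma\|^2=n^{1/10}\{\Xi(g)+o(1)\}.\tag{5.13}$$

**Step 3: the term $\Lambda^\circ(k)$.** We claim that, uniformly in $k$,
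$$\Lambda^\circ(k)-\Lambda^\circ(k_0)\prec1+n^{-1/5}|k-k_0|^{1/2}.\tag{5.14}$$
For $|k-k_0|>\ell$ this follows from $\Lambda^\circ\prec n^{1/5}$.

Let $|k-k_0|\le\ell$. The terms $F_1$ and $F_2$ change by $O_\prec(1)$, by Lemma 5.1(b) and (c). At the same cost we may compute both versions of $F_0$ on $O_k\cap O_{k_0}$. There the second differences of the two means have ratio $1+O(n^{-1/5})$. Every interval sum of $e_{i+k,2}-e_{i+k_0,2}$ is a difference of two sums of at most $|k-k_0|$ consecutive errors, and so is $\prec|k-k_0|^{1/2}$. Lemma 5.1(d) now proves (5.14).

**Step 4: conclusion.** By (5.12), $|k-k_0|\le C\sqrt n\,x$. Since $x\ge n^{1/20}$, the errors in (5.11), (5.12) and (5.14) add up to
$$O_\prec\big(x+n^{1/20}x^{1/2}\big)=O_\prec\big(n^{-1/40}x^2\big).$$
Uniformly in $(k,d')$ we thus have
$$\Lambda(k,d')\ge\Lambda^\circ(k_0)+\tfrac12\|\gamma\|^2-O_\prec(n^{-1/40})\big(\|\gamma\|^2+n^{1/10}\big).$$
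At the minimizer in (5.13) this is an equality, up to an error of the same order. The expansion of $\Lambda_n$ follows. It also follows that $\|\gamma\|^2=O_P(n^{1/10})$ at $(\hat k,\hat d)$, and (5.12) then gives the bound on $\hat k$. $\square$

**Proof of Theorem 3.2.** Dividing the data by $\sigma$, we may assume $\sigma=1$. Since $F_I\prec n^{1/5}$ for each separate fit, we have $\hat\sigma^2=1+O_P(n^{-1/2})$.

(a) We have $|\hat k-k_0|\le\ell$ with probability tending to one. By Lemma 5.3, $D_n$ therefore differs from $N_1(O_{k_0})+N_2(O_{k_0})$ by $o_P(n^{1/10})$. By Lemma 5.1(c), $\Lambda^\circ(k_0)$ differs by $O_\prec(1)$ from the corresponding combination of the first three coordinates of $\mathbf X(O_{k_0})$.

Proposition 5.2 applies with $\varphi=m_1''$, because $\rho_n=O(n^{-1/5})$. Put $\mathcal I_{\mathcal O}=\int_{\mathcal O}(m_1'')^{2/5}$. Since $\sigma_0^2=1/2$, the centring constants of $\Lambda^\circ(k_0)$ and $D_n$ are
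$$2(1-2^{-4/5})\,\kappa\,\mathcal I_{\mathcal O}\,n^{1/5}\qquad\text{and}\qquad\tfrac85\,\kappa\,\mathcal I_{\mathcal O}\,n^{1/5}.$$
Their ratio is $\theta$. With $\mathbf a=(-2,1,1,0,0,-\theta,-\theta)^\top$, Propositions 5.2 and 5.3 give
$$n^{-1/10}\big(\Lambda_n/\hat\sigma^2-\theta D_n\big)\Rightarrow\mathcal N\big(\tfrac12\Xi(g),\ \mathcal I_{\mathcal O}\,\mathbf a^\top\Gamma(1,1)\,\mathbf a\big).$$
Moreover $n^{-1/5}D_n\to\frac85\kappa\,\mathcal I_{\mathcal O}$ in probability. The assertion follows with
$$\tau^2=\frac{5}{8\kappa}\,\mathbf a^\top\Gamma(1,1)\,\mathbf a,$$
which is positive by Proposition 5.1.

(b) Inequality (5.11) does not use the null hypothesis. Under a fixed alternative, compactness of $[-\bar c,\bar c]$ gives $\|\gamma\|^2\ge n(1+d'^2)/C$ for all $(k,d')$ and large $n$. Also $\langle\gamma,\xi_1-\xi_2\rangle\prec\sqrt n(1+|d'|)$ and $\Lambda^\circ(k)\prec n^{1/5}$. Hence $\Lambda_n\ge n/C$ with overwhelming probability, whereas $D_n\prec n^{1/5}$ by Lemma 5.3. $\square$

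**Proof of Theorem 3.3.** By Proposition 5.3 it suffices to consider $\Lambda^\circ(k_0)$. Apply Lemma 5.1(d), with $\varepsilon=0$ and $S=O_P(n^\nu)$, to each of its three terms. Replacing $e_{i,s}$ by $\sigma_s(i/n)Z_{i,s}$ then changes $\Lambda^\circ(k_0)$ by $o_P(n^{1/10})$, since $\nu-1/5<1/10$.

Now apply Proposition 5.2 with $\varphi=m_1''$ and the standard deviations $\sigma_1(\cdot)$ and $\sigma_2(\cdot+c)$. The identity $2\sigma_0^{8/5}=2^{-3/5}(\sigma_1^2+\sigma_2^2)^{4/5}$ gives the centring $B_\Lambda$. The variance is $V_\Lambda$ with $v=\mathbf a_0^\top\Gamma\,\mathbf a_0$, where $\mathbf a_0=(-2,1,1,0,0,0,0)^\top$. By Proposition 5.1, the function $v$ is continuous and positive. $\square$
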